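# SHORT CENTRAL PATHS OF $P_*(\kappa)$ LINEAR COMPLEMENTARITY PROBLEMS: A COMPLEXITY THRESHOLD AT RESOLUTION $1/n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $P_*(\kappa)$ linear complementarity problems with a given centered starting point and a short central path. Short means that the path down to $\mu$ splits into at most $n^2(1+\log\frac1\mu)$ pieces, on each of which every variable changes by a factor of at most $\exp(r)$. For $r=\frac1{240n}$ we solve these problems, with rational data, in polynomial time however large $\kappa$ is. For $r=n^{\delta-1}$, with any fixed $0<\delta<1$, we prove that they are as hard as the general problem with a sufficient matrix. The algorithm uses a corrector whose region of convergence does not depend on $\kappa$. From a well centered start, and with no assumption on the path, it needs $O(n\sqrt{1+2\kappa}\log\frac{n\mu^0}{\varepsilon})$ iterations, each with one matrix inversion.

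## 1. INTRODUCTION

Our subject is the linear complementarity problem (LCP)

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0,\tag{1.1}$$

where $q\in\mathbf R^n$ and $M\in\mathbf R^{n\times n}$ belongs to $P_*(\kappa)$. The least such $\kappa$ is the handicap of $M$. It can be exponential in the input length ([5]), and it is open whether (1.1) is solvable in polynomial time. The problem includes discounted games ([8]).

Kojima et al. ([9]) gave an interior point method (IPM) with an iteration bound linear in $\kappa$. Peng et al. ([12]) and Bai et al. ([3]) developed search directions based on kernel functions. The paper [1], which is our starting point, uses such directions to obtain $O((1+2\kappa)n^{9/14}\log\frac{n\mu^0}{\varepsilon})$ iterations with large updates and $O((1+2\kappa)\sqrt n\log\frac{n\mu^0}{\varepsilon})$ with small updates. E.-Nagy and Végh ([7]) obtained a bound polynomial in the best handicap under diagonal scaling. Recently Ma, Végh and Vladu ([10]) reduced the duality gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations. For convex problems there are also bounds in terms of the shape of the central path ([11], [2]).

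In [1] the factor $1+2\kappa$ enters only through the inner iterations, which return the iterate to the central path. We ask whether this cost remains when the next center is known to be close to the current point. We prove the following.

* If the next center is within a relative distance $O(1/n)$ in every coordinate, with a small enough constant, it can be approximated at a cost logarithmic in $\kappa$ and in the accuracy (Theorem 3.3).
* From a well centered start, the resulting IPM needs at most one iteration for each piece of the path of this size (Theorem 4.2). Oscillations inside a piece cost nothing. The worst case is $O(n\sqrt{1+2\kappa}\log\frac{n\mu^0}{\varepsilon})$ iterations. This lowers the exponent $9/8$ of [10] to $1$, though our iteration uses a full inverse and further work.
* At relative distance $n^{\delta-1}$, for any fixed $0<\delta<1$, the whole difficulty returns. Every sufficient LCP reduces in polynomial time to a $P$-matrix LCP whose central path consists of one piece of this size, followed by an arc of speed $O(n)$ (Theorem 5.5).

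So the exponent $-1$ cannot be raised unless every sufficient LCP is solvable in polynomial time. In the usual Euclidean local norm the hard piece has diameter $O(n^{\delta-1/2})$, so for small $\delta$ it lies deep inside the Dikin ellipsoid. For monotone problems Newton's method converges quadratically at such distances.

Section 2 collects definitions. Section 3 constructs the corrector, and Section 4 analyzes the IPM. Section 5 contains the reduction.

Products, quotients, absolute values and logarithms of vectors are taken componentwise. The vector of ones is $e$, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$. An unmarked norm is Euclidean. The encoding length of rational data is $L$.

## 2. PRELIMINARIES

This section fixes the matrix classes and the way we measure the central path.

**Definition 2.1.** ([9]) For $\kappa\ge0$, a matrix $M$ belongs to $P_*(\kappa)$ if

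$$\xi^TM\xi+4\kappa\sum_i\max\{0,\xi_i[M\xi]_i\}\ge0\qquad\text{for all }\xi\in\mathbf R^n.\tag{2.1}$$

The union of these classes is the class of sufficient matrices ([14]). A $P$-matrix has positive principal minors. Equivalently, every $\xi\ne0$ has an index with $\xi_i[M\xi]_i>0$.

We use the following standard facts ([4], [9]). A $P$-matrix is sufficient, its LCPs have unique solutions, and it admits $u>0$ with $Mu>0$. If $M$ is sufficient and $D$ is a positive diagonal matrix, then $M+D$ is a $P$-matrix.

**Lemma 2.2.** *Let $M$ be sufficient.*

(i) ([9]) *If (1.1) is strictly feasible, then $(x,s)\mapsto xs$ is a diffeomorphism from the strictly feasible set onto the positive orthant.*

(ii) ([9]) *For rational data there is $\varepsilon=2^{-\mathrm{poly}(L)}$ such that a solution can be computed in polynomial time from any feasible point with $x^Ts\le2\varepsilon$.*

(iii) ([7]) *For rational data the handicap is at most $2^{\mathrm{poly}(L)}$.*

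The $\mu$-center $\omega(\mu)=(x(\mu),s(\mu))$ is the strictly feasible point with $xs=\mu e$. For positive points $\omega,\omega'\in\mathbf R^{2n}$ put

$$\operatorname{dist}_p(\omega,\omega')=\|\log\omega-\log\omega'\|_p,\qquad p=1,\infty.$$

Then $\operatorname{dist}_1\le2n\operatorname{dist}_\infty$. The $p$-diameter of an interval of parameters is the diameter, in $\operatorname{dist}_p$, of the corresponding set of centers.

**Definition 2.3.** Problem (1.1) is *$r$-short* if $\omega(1)=(e,e)$ and, for every $0<\mu<1$, the interval $[\mu,1]$ is covered by at most $n^2(1+\log\frac1\mu)$ intervals of $\infty$-diameter at most $r$.

The cover is not part of the input. In Sections 2–4, $M\in P_*(\kappa)$, problem (1.1) is strictly feasible, and $K$ is an integer with $K\ge\sqrt{1+2\kappa}$. We call a positive pair $(x,s)$ *balanced* if $\max_i x_is_i\le2\min_i x_is_i$.

**Lemma 2.4.** *Balanced strictly feasible points satisfy*

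$$\operatorname{dist}_1((x,s),(x',s'))\le2nK\,\|\log(xs)-\log(x's')\|_\infty.$$

Proof: By Lemma 2.2 (i), we can join the points by a feasible curve on $[0,1]$ along which $\log(xs)$ has constant derivative $u$. Every point of this curve is balanced.

Put $d_x=\sqrt{xs}\,\dot x/x$ and $d_s=\sqrt{xs}\,\dot s/s$. We have $\dot s=M\dot x$ and $\dot x\dot s=d_xd_s\le(d_x+d_s)^2/4$. Hence (2.1) gives

$$\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|d_x+d_s\|^2.$$

By balance, $\|\dot x/x\|^2+\|\dot s/s\|^2\le2K^2\|u\|^2\le2nK^2\|u\|_\infty^2$. The Cauchy–Schwarz inequality and integration give the result. □

## 3. THE CORRECTOR

We first show that the inverse of the Newton matrix has bounded entries after a suitable diagonal similarity. We then build an iteration that contracts in the corresponding weighted norm.

The next lemma and its sign-choosing proof are due to Rump ([13]). We include the proof for completeness.

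**Lemma 3.1.** *Let $H\in\mathbf R^{n\times n}$, and suppose that no $u\ne0$ satisfies $|Hu|\ge2|u|$. Then*

$$|H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ki_1}|<12^k$$

*for all distinct $i_1,\dots,i_k$, $k\ge1$.*

Proof: Let $\lambda$ be the largest geometric mean of $|H|$ along a cycle, and suppose $\lambda\ge12$. Let $g_i$ be the largest product of entries of $|H|/\lambda$ along a walk from $i$, where the empty walk has product $1$. Then $|H_{ij}|g_j\le\lambda g_i$.

The hypothesis and the cycle products are invariant under positive diagonal similarity. So we may assume $|H_{ij}|\le\lambda$ for all $i,j$, with equality along the cycle $1\to2\to\dots\to k\to1$.

Put $u_j=\pm3^{-j}$ for $j\le k$ and $u_j=0$ otherwise. Choose the signs successively so that $H_{i,i+1}u_{i+1}$ and $\sum_{j\le i}H_{ij}u_j$ do not have opposite signs. For $i<k$,

$$|Hu|_i\ge\lambda\Big(3^{-i-1}-\sum_{j>i+1}3^{-j}\Big)\ge\frac\lambda6|u_i|.$$

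Also $|Hu|_k\ge\lambda(\frac13-\frac16)\ge\frac\lambda6|u_k|$. Thus $|Hu|\ge2|u|$, a contradiction. □

**Lemma 3.2.** *Let $A\in P_*(\kappa')$ and $G=(I+A)^{-1}$. In $O(n^3)$ operations one can compute from $G$ a vector $g$ such that, for all $i,j$,*

$$1\le g_i\le24n\sqrt{1+2\kappa'},\qquad |G_{ij}|\,g_j\le12g_i.\tag{3.1}$$

Proof: Put $K'=\sqrt{1+2\kappa'}$. Let $H=G+E$, where $E_{ij}=\pm1/(2nK')$ has the sign of $G_{ij}$, or either sign if $G_{ij}=0$. Then $\|E\|\le1/(2K')$.

Suppose $|Hu|\ge2|u|$, and put $\xi=Gu$ and $f=|Eu|$. Then $|u|\le(|\xi|+f)/2$ and $A\xi=u-\xi$. Therefore

$$\xi_i[A\xi]_i\le\frac{|\xi_i|f_i-\xi_i^2}{2}\le\min\Big\{\frac{f_i^2}8,\ \frac{f_i^2-\xi_i^2}4\Big\}.$$

By (2.1), $0\le\frac14(\|f\|^2-\|\xi\|^2)+\frac{\kappa'}2\|f\|^2$, that is, $\|\xi\|\le K'\|f\|$. It follows that $\|u\|\le K'\|f\|\le\|u\|/2$, so $u=0$. Thus Lemma 3.1 applies to $H$.

Let $g_i$ be the largest product of entries of $|G|/12$ along a walk from $i$, including the empty walk. Since $|G|\le|H|$, all cycles have product less than $1$. So the maximum is attained on a simple path, the Bellman–Ford algorithm computes it, and $|G_{ij}|g_j\le12g_i$.

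If the maximizing path is nonempty, close it to a cycle with one more arc. That arc has $|H|$-entry at least $1/(2nK')$, so Lemma 3.1 gives $g_i/(24nK')<1$. □

Now fix $\mu>0$ and a balanced pair $(x,s)$, which need not be feasible. Define

$$A=S^{-1}MX,\qquad G=(I+A)^{-1},\qquad c=S^{-1}(Mx+q-s).$$

Since $\xi_i[A\xi]_i=[X\xi]_i[MX\xi]_i/(x_is_i)$, we have $A\in P_*(\kappa')$ with $1+4\kappa'=2(1+4\kappa)$. Lemma 3.2 therefore gives weights $1\le g_i\le34nK$. Neither $G$ nor $g$ depends on $\mu$. Put

$$\varphi(\xi)=\xi-e+\frac{\mu e}{xs(e+\xi)},\qquad F(\xi)=G(\varphi(\xi)-c).$$

Write the center as $x(\mu)=x(e+\xi^*)$, $s(\mu)=s(e+\sigma^*)$. Feasibility says $\sigma^*=A\xi^*+c$, and centrality says $\varphi(\xi^*)=\xi^*+\sigma^*$. Hence $F(\xi^*)=\xi^*$.

An error that is small relative to $g$ may still be huge in some coordinates. We therefore shrink each iterate toward zero by its error bound. This is soft thresholding, and we use its known property that the estimate is no larger in absolute value than the true vector in any coordinate ([6]).

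**Corrector**

```
Input: a balanced pair (x,s) with G and g; μ > 0; an accuracy 0 < ε' < 1.
begin
  ξ := 0; η := 1;
  while η·max_i g_i > ε' do
  begin
    f := F(ξ);
    ξ_i := sign(f_i)·(η/4)·max{0, floor(4|f_i|/η − g_i)} for all i;
    η := 3η/4;
    if max_i |ξ_i| > 1/2 then stop with failure;
  end
  x₊ := x(e + F(ξ)); s₊ := M x₊ + q;
end
```

**Theorem 3.3.** *The corrector always stops after $O(\log\frac{2nK}{\varepsilon'})$ matrix-vector products. If $\operatorname{dist}_1((x,s),\omega(\mu))\le\frac1{60}$, then it does not fail, and*

$$|x_+-x(\mu)|\le\varepsilon'x,\qquad|s_+-s(\mu)|\le\varepsilon's.$$

Proof: The first statement follows from $g_i\le34nK$.

For the second, the hypothesis gives $\|\xi^*\|_1+\|\sigma^*\|_1\le\exp(\frac1{60})-1\le\frac1{50}$. We show by induction that

$$|\xi|\le|\xi^*|,\qquad|\xi-\xi^*|\le\eta g.\tag{3.2}$$

This holds initially. A direct calculation gives

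$$\varphi_j(\xi)-\varphi_j(\xi^*)=\lambda_j(\xi_j-\xi_j^*),\qquad\lambda_j=\frac{\xi_j-\sigma_j^*}{1+\xi_j}.$$

The first part of (3.2) implies $\sum_j|\lambda_j|\le\frac1{49}$. Using (3.1),

$$|f_i-\xi_i^*|\le\eta\sum_j|G_{ij}|g_j|\lambda_j|\le\frac{12}{49}\eta g_i\le\frac{\eta g_i}4.\tag{3.3}$$

The new $\xi_i$ has absolute value at most $\max\{0,|f_i|-\eta g_i/4\}\le|\xi_i^*|$. It differs from $f_i$ by at most $\eta g_i/4+\eta/4$, and hence from $\xi_i^*$ by at most $3\eta g_i/4$. This proves (3.2) and excludes failure.

At termination $\eta g\le\varepsilon'e$, so (3.3) gives the bound on $x_+$. Finally,

$$s_+/s-e=AF(\xi)+c=\varphi(\xi)-F(\xi),\qquad\sigma^*=\varphi(\xi^*)-\xi^*.$$

These two vectors differ by at most $(\frac1{49}+\frac14)\eta g\le\varepsilon'e$. □

## 4. COMPLEXITY RESULT

Here we use the corrector to follow the central path, and we count the iterations.

Put $\tau=1/(1080nK)$. A point is *$\mu$-accepted* if it is strictly feasible and $\|xs/\mu-e\|_\infty\le\tau$. By Lemma 2.4, such a point is within $\operatorname{dist}_1$-distance $3nK\tau=\frac1{360}$ of $\omega(\mu)$.

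Let $n\mu^0>\varepsilon$. Divide each interval $[2^{-k-1}\mu^0,2^{-k}\mu^0]$, $k\ge0$, into $1/\tau$ equal parts, and truncate at $\varepsilon/n$. This gives a grid

$$\mu^0=\mu_0>\mu_1>\dots>\mu_J=\varepsilon/n,\qquad J=O\Big(nK\big(1+\log\tfrac{n\mu^0}\varepsilon\big)\Big).$$

Since $\mu_{j+1}\ge(1-\tau)\mu_j$, consecutive centers are also within $\frac1{360}$ of each other. The grid is never stored.

A *trial at $j$* runs the corrector with $\mu=\mu_j$ and $\varepsilon'=\tau/4$. It succeeds if it returns a $\mu_j$-accepted point.

**Path-Following Algorithm**

```
Input: K; ε > 0; a μ⁰-accepted point (x,s).
begin
  i := 0;
  while i < J do
  begin
    round (x,s) to O(log n) significant bits, moving it by at most 1/360 in dist₁;
    compute G and g;
    if the trial at J succeeds then j := J
    else bisect between i (counted as a success) and J to find
         a success j such that the trial at j+1 fails;
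    (x,s) := the output of the trial at j; i := j;
  end
end
```

The rounded point is balanced, so the corrector is well defined. Bisection needs no monotonicity: it only keeps a success as its lower index and a failure as its upper index.

**Lemma 4.1.** *Suppose $i\le j<J$ and $\operatorname{dist}_1(\omega(\mu_i),\omega(\mu_j))\le\frac1{120}$. Then, in the iteration that starts at $i$, the trial at $j+1$ succeeds.*

Proof: The rounded point is within $\frac2{360}$ of $\omega(\mu_i)$. Hence it is within $\frac2{360}+\frac1{120}+\frac1{360}=\frac1{60}$ of $\omega(\mu_{j+1})$. By Theorem 3.3, every coordinate of the output has relative error at most $\exp(\frac1{60})\tau/4\le\tau/3$. The output also satisfies the linear equations, so it is accepted. □

Taking $j=i$ shows that every iteration advances.

**Theorem 4.2.** *Let $M\in P_*(\kappa)$, let $K\ge\sqrt{1+2\kappa}$ be an integer, and let a $\mu^0$-accepted point be given. Let $N$ be the least number of intervals of $1$-diameter at most $\frac1{120}$ that cover $[\varepsilon/n,\mu^0]$. Then the algorithm finds a feasible point with $x^Ts\le2\varepsilon$ in at most $N$ iterations, and*

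$$N\le\Big\lceil240\,nK\log\frac{n\mu^0}\varepsilon\Big\rceil.$$

*An iteration inverts one matrix and takes $O(n^3+n^2\log(2nK)\log(2J))$ arithmetic operations.*

Proof: Consider an iteration that moves from $i$ to $j<J$. The trial at $j+1$ failed, so $\operatorname{dist}_1(\omega(\mu_i),\omega(\mu_j))>\frac1{120}$ by Lemma 4.1. Thus no interval of the cover contains the starting parameters of two consecutive iterations. These parameters decrease, so no interval contains two of them at all. There are therefore at most $N$ iterations.

By Lemma 2.4, an interval of logarithmic length $1/(240nK)$ has $1$-diameter at most $\frac1{120}$, which bounds $N$. Each iteration makes $O(\log 2J)$ trials with the same $G$ and $g$, so the cost follows from Lemma 3.2 and Theorem 3.3. □

**Corollary 4.3.** *The $\frac1{240n}$-short LCPs with rational data and a sufficient matrix can be solved exactly in polynomial time.*

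Proof: Start at $(e,e)$ with $\mu^0=1$, and choose $K$ and $\varepsilon$ from Lemma 2.2 (iii) and (ii). Then $\log K$, $\log J$ and $N\le n^2(1+\log\frac n\varepsilon)$ are polynomial in $L$. It remains to bound the size of the numbers.

For a feasible $(x,s)$ we have $(x-e)(s-e)\le xs+e$. So (2.1) gives

$$e^Tx+e^Ts\le(1+4\kappa)(x^Ts+n).$$

At accepted points we also have $x^Ts\le2n$ and $x_is_i\ge\varepsilon/(2n)$. Their coordinates therefore lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.

Hence each rounded point has polynomial encoding length, and so do $G$ and $g$. Inside the corrector, $\xi$ is bounded and its entries are integer multiples of $\frac14(3/4)^k$, with $k$ polynomial in $L$. Lemma 2.2 (ii) finishes the proof. □

The same proof works with any fixed polynomial in place of $n^2$ in Definition 2.3.

## 5. HARDNESS RESULT

We now reduce an arbitrary sufficient LCP to an $n^{\delta-1}$-short one. Each complementary pair will be replaced by a long chain of pairs. Every pair in the chain moves very little, but together they reproduce the complementarity condition with exponentially small error.

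The first step uses only standard regularization, perturbation and scaling.

**Lemma 5.1.** *Solving a rational sufficient LCP, or showing that it has no solution, reduces in polynomial time to the following task. We are given a rational $P$-matrix $M_0$ of order $m$, the vector $q_0=e-M_0e$, and rationals $\Lambda\ge1$ and $0<b\le1$. We must find the signs of $t^*=y^*-w^*$, where $(y^*,w^*)$ solves the LCP with $w=M_0y+q_0$. The data satisfy:*

(i) *$|t_i^*|\ge b$ for all $i$, and $\Lambda\|q_0\|_\infty\le1$.*

(ii) *If $w=M_0y+p$, $w'=M_0y'+p'$ and $(y-y')(w-w')\le0$, then*

$$\|(y-w)-(y'-w')\|_\infty\le\Lambda\|p-p'\|_\infty.$$

Proof: *Regularization.* For $\epsilon>0$ let $x_\epsilon$ solve the LCP with the $P$-matrix $M+\epsilon I$. The basic variables of each complementary basis are rational functions of $\epsilon$ whose coefficients have polynomial length. By Cauchy's root bound there is $\epsilon_0=2^{-\mathrm{poly}(L)}$ such that a basis feasible at $\epsilon_0$ is feasible on all of $(0,\epsilon_0]$.

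If (1.1) has a solution $x^*$, then $\xi=x_\epsilon-x^*$ satisfies

$$\xi\,(M\xi)\le-\epsilon x_\epsilon(x_\epsilon-x^*)\le\epsilon(x^*)^2/4.$$

By (2.1), $x_\epsilon^T(x_\epsilon-x^*)\le\kappa\|x^*\|^2$, so $x_\epsilon$ is bounded. A limit point solves (1.1), and its nonbasic variables vanish. Given the basis, linear programming therefore finds a solution or shows that there is none. So it suffices to find a feasible complementary basis when $M$ is a $P$-matrix.

*Perturbation.* Find $u>0$ with $Mu>0$ by linear programming, and scale rows and columns so that $Me=e$. Add $(\epsilon,\epsilon^2,\dots,\epsilon^m)$ to $q$ for a sufficiently small $\epsilon=2^{-\mathrm{poly}(L)}$. Then no basic variable vanishes, and a feasible basis is also feasible for the old $q$.

*The constant $\Lambda$.* Let $M_0$ arise from $M$ by multiplying its rows by any factors in $[\frac23,2]$, and let $D$ be diagonal with entries in $[0,1]$. Then $\det(I-D+M_0D)$ is a convex combination of the principal minors of $M_0$, including the empty minor $1$. By Cramer's rule, a single $\Lambda=2^{\mathrm{poly}(L)}$ bounds $\|(I-D+M_0D)^{-1}\|_\infty$ for all such $M_0$ and $D$.

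In the situation of (ii), put $\Delta=(y-w)-(y'-w')$. Then $y-y'=D\Delta$ and $w-w'=-(I-D)\Delta$ for some such $D$. Hence $p-p'=-(I-D+M_0D)\Delta$, which proves (ii).

*Scaling.* Multiply $q$ by a positive number so that $\|q\|_\infty\le1/(2\Lambda)$, and divide row $i$ of $(M,q)$ by $1+q_i$. The result $(M_0,q_0)$ has the same feasible bases, and it satisfies $M_0e+q_0=e$ and $\Lambda\|q_0\|_\infty\le1$. Cramer's rule supplies $b=2^{-\mathrm{poly}(L)}$. □

Fix $0<\delta<1$ and put $C_0=\Lambda(1+\|M_0\|_\infty)/b$. For a positive integer $\ell$ define

$$R=(20m\ell)^{\lceil1/\delta\rceil},\qquad n=mR,\qquad\gamma_0=4\ell/R.$$

Choose the least $\ell$ such that

$$2^\ell\ge256\,C_0n.\tag{5.1}$$

Both $\ell$ and $n$ are polynomial in $L$, and $1/n\le\gamma_0\le1/100$.

Take free vectors $z_0,\dots,z_{R-1}\in\mathbf R^m$, put $z_R=-M_0z_0$, and define

$$x_k=e+2z_k-z_{k-1},\qquad s_k=e+2z_k-3z_{k-1},\qquad k=1,\dots,R.\tag{5.2}$$

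Stacking the blocks gives $x=e+Bz$ and $s=e+Cz$, with $B,C\in\mathbf R^{n\times n}$.

**Lemma 5.2.** *The matrix $B$ is nonsingular, and $\hat M=CB^{-1}$ is a $P$-matrix.*

Proof: Suppose $(Bz)(Cz)\le0$. Then each component of $z_k$ is the corresponding component of $z_{k-1}$ times a factor in $[\frac12,\frac32]$. Thus $z_R=Dz_0$ for a positive diagonal $D$, and $(M_0+D)z_0=0$. This forces $z_0=0$, and hence $z=0$. Both statements follow. □

So (5.2) describes the equations of the LCP with matrix $\hat M$ and vector $\hat q=e-\hat Me$. Its $1$-center is $(e,e)$.

For $0<\mu<1$ consider its $\mu$-center, and for $\mu=0$ consider its solution. Put

$$\gamma=\sqrt{1-\mu},\qquad a(\zeta)=\sqrt{\mu+\zeta^2},\qquad h(\zeta)=\zeta+\tfrac12(a(\zeta)-1).$$

We have $x_k-s_k=2z_{k-1}$ and $x_k+s_k=2e+4(z_k-z_{k-1})$. Together with $x_ks_k=\mu e$, this gives, componentwise,

$$x_k=a(z_{k-1})+z_{k-1},\qquad s_k=a(z_{k-1})-z_{k-1},\qquad z_k=h(z_{k-1}).\tag{5.3}$$

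The function $h$ is convex, has slopes in $[\frac12,\frac32]$, and fixes $\pm\gamma$. For $|\zeta|<\gamma$ its secant slopes to the two fixed points are

$$\alpha(\zeta)=\frac{\gamma+h(\zeta)}{\gamma+\zeta}=1-\frac{\gamma-\zeta}{2(1+a(\zeta))},\qquad
\beta(\zeta)=\frac{\gamma-h(\zeta)}{\gamma-\zeta}=1+\frac{\gamma+\zeta}{2(1+a(\zeta))}.\tag{5.4}$$

From the two ends of the chains define

$$y=e-z_0/\gamma,\qquad w=e+z_R/\gamma,\qquad t=y-w,\qquad\rho=\min\{y,w\}.$$

The relation $z_R=-M_0z_0$ says exactly that $w=M_0y+q_0$.

**Lemma 5.3.** (i) *For $0\le\mu<1$ we have $\|t\|_\infty\le1$, and $\|z_k\|_\infty<\gamma$ for all $k$.*

(ii) *For $0\le\mu\le1-\gamma_0^2$ we have $0<\rho\le2^{1-\ell}e$ and $\|t-t^*\|_\infty\le b/2$.*

Proof: For (i): Let $h^R$ be the $R$-fold iterate of $h$. Every pair $(y_i,w_i)$ lies on the curve

$$\zeta\mapsto\big(1-\zeta/\gamma,\ 1+h^R(\zeta)/\gamma\big).$$

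Along this curve the first coordinate strictly decreases and the second strictly increases. It passes through $(2,0)$ at $\zeta=-\gamma$ and through $(0,2)$ at $\zeta=\gamma$. So it contains a point $(\lambda,\lambda)$ with $0<\lambda<2$.

The pair $y'=w'=\lambda e$ satisfies $w'=M_0y'+\lambda q_0$ and $(y-y')(w-w')\le0$. Lemma 5.1 gives $\|t\|_\infty\le\Lambda|1-\lambda|\,\|q_0\|_\infty\le1$. Hence all components of $z_0$ lie in $(-\gamma,\gamma)$, and $h$ preserves this interval.

For (ii): On $(-\gamma,\gamma)$ we have $a\le1$. By (5.4),

$$\frac\beta\alpha\ge\Big(1+\frac{\gamma+\zeta}4\Big)\Big(1+\frac{\gamma-\zeta}4\Big)\ge1+\frac\gamma2.$$

Multiplying the secant slopes along a chain gives

$$w=(2e-y)\prod_{k<R}\alpha(z_k),\qquad y=(2e-w)\Big/\prod_{k<R}\beta(z_k).\tag{5.5}$$

Since $0<y_i,w_i<2$ and $\gamma\ge\gamma_0$,

$$y_iw_i\le4(1+\gamma_0/2)^{-R}\le4\cdot2^{-R\gamma_0/2}=4^{1-\ell}.$$

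This bounds $\rho$. The pair $(y-\rho,w-\rho)$ solves the LCP with matrix $M_0$ and vector $q_0+(M_0-I)\rho$. Any two nonnegative complementary pairs satisfy the sign condition of Lemma 5.1 (ii). Therefore $\|t-t^*\|_\infty\le C_0b\,2^{1-\ell}\le b/2$. □

**Lemma 5.4.** *For $0<\mu\le1-\gamma_0^2$,*

$$\Big\|\frac{d\log\omega(\mu)}{d\log\mu}\Big\|_\infty\le6n.$$

Proof: A dot denotes differentiation with respect to $\nu=\sqrt\mu$. Thus $\dot\gamma=-\nu/\gamma$ and $|\dot\gamma|\le1/\gamma\le n$.

By Lemma 5.3, the signs of $t$ are constant in this range. Hence $\rho$ and $u=\max\{y,w\}=|t|+\rho$ are differentiable, and $b/2\le u_i\le3/2$. Put

$$W=\|\dot u/u\|_\infty,\qquad Z=2W+5n.$$

We first show that $\|\dot z_k\|_\infty\le Z$ for all $k$. Fix a component and drop its index. Put $P_k=\gamma-z_k$ and $Q_k=\gamma+z_k$. Differentiating $z_k=h(z_{k-1})$ gives

$$\dot P_k=h'\dot P_{k-1}-\frac\nu{2a\gamma}P_{k-1},\qquad\dot Q_k=h'\dot Q_{k-1}+\frac\nu{2a\gamma}Q_{k-1},$$

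where the functions are evaluated at $z_{k-1}$. We have $P_k=\beta P_{k-1}$, $Q_k=\alpha Q_{k-1}$ and $\nu\le a$. By convexity, $\frac12\le\alpha\le h'\le\beta$. Therefore

$$\frac{|\dot P_k|}{P_k}\le\frac{|\dot P_{k-1}|}{P_{k-1}}+\frac1\gamma,\qquad\frac{|\dot Q_{k-1}|}{Q_{k-1}}\le\frac{|\dot Q_k|}{Q_k}+\frac1\gamma.$$

If $t>0$, apply the first inequality forward from $P_0=\gamma u$. If $t<0$, apply the second backward from $Q_R=\gamma u$. In both cases

$$|\dot z_k|\le|\dot\gamma|+2\gamma\Big(W+\frac1{\gamma^2}+\frac R\gamma\Big)\le Z.$$

Next we bound $\dot\rho$. The derivative of $a(z_k)$ is at most $1+Z$ in absolute value. By (5.4), the derivatives of $\alpha(z_k)$ and $\beta(z_k)$ are at most $3Z$, so their logarithmic derivatives are at most $6Z$. By (5.5), $\rho$ equals $2-u$ times $R$ such factors or their reciprocals. Since $2-u\ge\frac12$,

$$|\dot\rho|\le\rho\,(3W+6RZ)\le2^{1-\ell}\cdot8nZ.$$

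Now apply Lemma 5.1 (ii) to the pairs $(y-\rho,w-\rho)$ at two nearby parameters. This gives $\|\dot t\|_\infty\le C_0b\|\dot\rho\|_\infty$, and so $\|\dot u\|_\infty\le2C_0b\|\dot\rho\|_\infty$. By (5.1),

$$W\le4C_0\|\dot\rho\|_\infty\le64\,C_0n2^{-\ell}Z\le Z/4.$$

Hence $Z\le10n$.

Finally, (5.3) shows that the logarithm of each coordinate of $\omega(\mu)$ has the form $\log\nu\pm\operatorname{arsinh}(\zeta/\nu)$, where $\zeta$ is a component of some $z_k$. Its derivative with respect to $\log\mu$ is

$$\frac12\Big(1\pm\frac{\nu\dot\zeta-\zeta}{a(\zeta)}\Big).$$

This has absolute value at most $1+Z/2\le6n$. □

**Theorem 5.5.** *Consider LCPs with rational data.*

(i) *The $\frac1{240n}$-short LCPs with a sufficient matrix are solvable in polynomial time, whatever the handicap.*

(ii) *For every fixed $0<\delta<1$, the general sufficient LCP reduces in polynomial time to the solution of one $n^{\delta-1}$-short LCP with a $P$-matrix, where $n$ is the order of the new problem.*

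Proof: Part (i) is Corollary 4.3.

For (ii), apply Lemma 5.1 and construct $(\hat M,\hat q)$, which takes polynomial time. From its solution we obtain $z_0=(x_1-s_1)/2$, and hence $t$. By Lemma 5.3 (ii) with $\mu=0$, the vector $t$ has the signs of $t^*$. It remains to prove that the new problem is $n^{\delta-1}$-short.

On $[1-\gamma_0^2,1]$, equation (5.3) and Lemma 5.3 (i) show that every coordinate of the center differs from $1$ by at most $\gamma^2+\gamma\le2\gamma_0$. The $\infty$-diameter of this interval is therefore at most

$$\log\frac{1+2\gamma_0}{1-2\gamma_0}\le5\gamma_0=\frac{20m\ell}n\le n^{\delta-1}.$$

By Lemma 5.4, the rest of $[\mu,1]$ is covered by $\lceil6n^{2-\delta}\log\frac1\mu\rceil$ intervals of $\infty$-diameter at most $n^{\delta-1}$. Since $n^\delta\ge20$, the total number of intervals is at most $n^2(1+\log\frac1\mu)$. □

**Remark 5.6.** In the constructed problem the answer is already determined by the center after one update $\mu:=1-\theta$, where $\theta=\gamma_0^2\le n^{2\delta-2}$. Indeed, by Lemma 5.3 (ii), polynomially many digits of that center give the signs of $t^*$. So a polynomial-time corrector for $P$-matrices with the conclusion of Theorem 3.3, under the weaker hypothesis $\operatorname{dist}_\infty\le n^{\delta-1}$, would solve every sufficient LCP in polynomial time. This holds whichever kernel function or search direction it uses. Theorem 5.5 (ii) is a reduction and not an unconditional lower bound, and polynomial solvability of the general problem remains open.
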